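# How Many Comparisons Are Worth Full Information? The Query Complexity of Robust Preference Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust elicitation model of Vayanos et al. (2020a), a system asks $K$ pairwise comparisons, allows for response errors of total magnitude $\Gamma$, and recommends the item with the largest worst-case utility. We ask how many comparisons bring this guarantee within $\varepsilon$ of the one available when the utility vector is revealed. Suppose that items and utility vectors lie in the unit ball of $\mathbb R^J$, and let $n=\min\{J+1,\varepsilon^{-2}\}$. Online, $\Theta(n+\Gamma\varepsilon^{-1}\log n)$ comparisons are necessary and sufficient, however many items there are. Offline, the answer is $\Theta(J^2+J\Gamma/\varepsilon)$ for $J\le 1/\varepsilon$ and $\Theta((1+\Gamma)\varepsilon^{-3})$ for $J\ge\varepsilon^{-2}$. We determine it within a factor $O(\log^2 n)$ in between. For fixed $\Gamma$, the worst-case gap to full information therefore decays as $K^{-1/2}$ online and as $K^{-1/3}$ offline.

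## 1. Introduction

Decision-support systems that help allocate housing or donor organs must act on preferences they know only in part. They can question the decision-maker, but questions take time and some answers will be wrong. The designer must decide how many questions to ask and whether a fixed questionnaire will do.

Vayanos et al. (2020a) model this task as a robust optimization problem. Comparisons are chosen all at once (*offline*) or adaptively (*online*), so as to maximize the worst-case utility of the final recommendation. They observe that queries cannot raise this value when the recommendation set is convex. For discrete sets queries do help, and their experiments measure progress toward the *full-information value*, the worst-case utility of a system that is told the utility vector.

Comparisons in this model thus serve to close the duality gap of a zero-sum game. Our objective is to determine how fast they can close it. With $n=\min\{J+1,\varepsilon^{-2}\}$, the number of comparisons needed in the worst case is as follows.

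| Regime | Offline | Online |
|---|---|---|
| $\varepsilon=\Gamma=0$ | exactly $J(J+1)/2$ | exactly $J$ |
| $J\le 1/\varepsilon$ | $\Theta(J^2+J\Gamma/\varepsilon)$ | $\Theta(J+\frac{\Gamma}{\varepsilon}\log (J+1))$ |
| $1/\varepsilon<J<\varepsilon^{-2}$ | $J(1+\Gamma)/\varepsilon$, within a factor $O(\log^2J)$ | $\Theta(J+\frac{\Gamma}{\varepsilon}\log J)$ |
| $J\ge\varepsilon^{-2}$ | $\Theta((1+\Gamma)\varepsilon^{-3})$ | $\Theta(\varepsilon^{-2}+\frac{\Gamma}{\varepsilon}\log\frac1\varepsilon)$ |

The first row and the online term $n$ follow quickly from classical convexity. The substance lies in the other terms. Giving up adaptivity changes the dimension-free exponent from $2$ to exactly $3$, with no logarithmic factor. Response errors cost $n\Gamma/\varepsilon$ queries offline but only $(\Gamma/\varepsilon)\log n$ online, and this logarithm cannot be removed.

Our work contributes to two literatures. For preference elicitation, it gives what are, to our knowledge, the first matching query bounds for this model. It also shows that the one-step look-ahead rule of Vayanos et al. has no comparable guarantee. For comparison-based selection, it gives one-round and adaptive procedures that tolerate a budget on the total magnitude of errors.

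*Notation.* We write $\mathbb B$ for the Euclidean unit ball and $z_+=\max\{z,0\}$. In a directed multigraph, $\operatorname{in}(T)$ and $\operatorname{out}(T)$ count the arcs entering and leaving a vertex set $T$. Logarithms are natural unless a base is shown. All implied constants are absolute.

*Structure of the Paper.* Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat offline and online elicitation, and Section 6 concludes. All proofs are in the E-Companion.

## 2. Review of Related Work

**Preference Elicitation.** Polyhedral methods choose comparisons that shrink a set of plausible utility vectors (Toubia et al. 2004). Ge et al. (2024) bound the number of comparisons needed to learn a linear utility. Our target is a guarantee for one recommendation, which can be reached with a number of queries independent of the dimension.

**Decision-Dependent Information Discovery.** Vayanos et al. (2020b) study robust problems in which one chooses the parameters to observe. Chen et al. (2025, 2026) analyze the computational complexity of such problems. We study the amount of information required, and our observations are error-prone comparisons.

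**Finite Adaptability.** Under linear objective uncertainty, $J+1$ prepared solutions are as good as full adaptivity (Hanasusanto et al. 2015, Buchheim and Kurtz 2017). Kurtz (2021, 2024) bounds the loss from preparing fewer. Lemma 1 below is this known argument combined with Maurey's sampling method (Pisier 1981). In that literature the best prepared solution is identified for free, whereas here identifying a good one is the entire cost.

**Selection by Comparisons.** Bollobás and Brightwell (1987) and Alon and Azar (1989, 1991) study approximate sorting and selection in few rounds with truthful answers. Random graphs are a standard tool there, and Lemma 3(b) is an error-tolerant result of that kind. Ravikumar et al. (1987) bound the number of lies. Ajtai et al. (2015) and Acharya et al. (2018) allow arbitrary answers on close pairs. Feige et al. (1994) handle random errors by a knockout tournament with longer matches in later rounds, an idea that Algorithm 2 adapts. These works target the maximum or a given rank. We must match an average, and our sharp offline rate also relies on the geometry of linear utilities.

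## 3. Model

### 3.1. Items and User Preferences

An *instance* consists of a finite recommendation set $\mathcal R\subset\mathbb R^J$ and a nonempty polytope $\mathcal U^0\subset\mathbb R^J$. The user has an unknown vector $u\in\mathcal U^0$, and item $x$ has utility $v(x)=u^\top x$.

**Assumption 1.** *Both $\mathcal R$ and $\mathcal U^0$ lie in $\mathbb B$. Any two items of $\mathcal R$ may be compared, any number of times.*

The first condition only fixes the unit in which $\varepsilon$ and $\Gamma$ are measured. Our upper bounds remain valid when further items can be queried.

### 3.2. Comparison Queries and Inconsistencies

Each answer is recorded as an arc $x\to y$, meaning that $x$ was preferred to, or *beat*, $y$. Its *violation* is $(v(y)-v(x))_+$. A vector $u\in\mathcal U^0$ is *compatible* with the answers if the violations sum to at most $\Gamma$. The compatible vectors form the updated uncertainty set of Vayanos et al. (2020a, Lemma 1), who show that indifferent answers can be ignored.

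We use two simple facts throughout. First, let $c(\tau)$ count the arcs $x\to y$ with $v(x)\le\tau<v(y)$. Every compatible $u$ satisfies
$$\int c(\tau)\,d\tau\le\Gamma. \tag{1}$$
Second, asking each query $2r-1$ times and keeping the majority answer reduces the budget to $\Gamma/r$.

### 3.3. Robust Recommendations and the Full-Information Value

The *guarantee* of an item is its smallest utility over compatible vectors, or $+\infty$ if there are none. Let $V^K_{\rm off}$ and $V^K_{\rm on}$ be the largest guarantees that can be secured against all answers with $K$ offline and online queries. These are the optimal values of the two max-min utility problems of Vayanos et al. They are nondecreasing in $K$ and satisfy
$$V^K_{\rm off}\le V^K_{\rm on}\le V^\star:=\min_{u\in\mathcal U^0}\max_{x\in\mathcal R}u^\top x .$$

Let $K_{\rm off}(J,\Gamma,\varepsilon)$ be the least $K$ such that $V^K_{\rm off}\ge V^\star-\varepsilon$ on every instance in $\mathbb R^J$. Define $K_{\rm on}$ likewise. Except in Section 5.2, we assume
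$$0<\varepsilon\le 1/16,\qquad n:=\min\{J+1,\varepsilon^{-2}\}.$$

A *lottery* $\lambda$ is a probability distribution on a finite list of items. Several *entries* of the list may be copies of one item. A comparison between two copies is skipped and given an arbitrary answer, which has no violation. The lottery has *deficit* at most $\rho$ if $\mathbb E_\lambda v\ge V^\star-\rho$ for all $u\in\mathcal U^0$.

**Lemma 1.** *Every instance has lotteries with*

*(a) at most $J+1$ entries and deficit $0$;*

*(b) $k$ entries and deficit at most $k^{-1/2}$, for each $k\ge1$;*

*(c) $N\le 10n$ entries, each of weight at most $2/N$, and deficit at most $\varepsilon/2$.*

It therefore suffices to certify that one item is nearly as good as a given lottery.

## 4. Offline Elicitation

### 4.1. Lower Bounds

**Example 1 (Clustered Items).** Split $\{1,\dots,N\}$, where $2\le N\le J+1$, into $m$ clusters of equal size. Let $\pi(i)$ be the cluster of $i$. Put $y_i=(e_{\pi(i)},e_i)/\sqrt2\in\mathbb R^{m+N}$ and $x_i=y_i-\frac1N\sum_j y_j$. The $x_i$ have norm at most $1$ and sum to zero, so their span embeds isometrically in $\mathbb R^J$. Let $\mathcal R=\{x_1,\dots,x_N\}$, and let $\mathcal U^0$ be any polytope between $\frac12\mathbb B$ and $\mathbb B$. Then $V^\star=0$.

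Set $N_0=\min\{J+1,\lfloor\varepsilon^{-2}/128\rfloor\}$, so that $\max\{2,n/256\}\le N_0\le n$. The next lemma applies to offline and online queries alike.

**Lemma 2.** *In Example 1 with $N\le N_0$, suppose item $a$ has guarantee at least $-\varepsilon$ after $K$ queries. Then $\operatorname{out}(T)>\Gamma/(3\varepsilon)$ for every set $T\ni a$ with $|T|\le N/2$. In particular, $K\ge\lfloor N/2\rfloor$.*

A fixed questionnaire faces a further obstacle. If it is short, a few clusters are never compared with some sizable set of other items. The user can place both groups on top, and the system cannot tell which is better.

**Theorem 1.** *We have*
$$K_{\rm off}=\Omega\left(n\min\left\{n,\ \frac1\varepsilon\sqrt{\log\frac{2}{n\varepsilon^2}}\right\}+\frac{n\Gamma}{\varepsilon}\right).$$

### 4.2. Round-Robin and Sparse Questionnaires

By (1), an entry is safe to recommend if every large set that excludes it is entered by many arcs. Suitable comparison graphs contain such an entry whatever the answers are.

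**Lemma 3.** *(a) In a tournament, a vertex $b$ of minimum in-degree satisfies $|T|\le2\operatorname{in}(T)$ for all $T\not\ni b$.*

*(b) There is a constant $C_0$ such that, for all $N\ge2$ and $p\in(0,1]$, some graph with $N$ vertices and at most $pN^2$ edges has the following property. For every orientation and every nonempty vertex set $W$, there is a vertex $b(W)\in W$ with*
$$|T|\le\frac{C_0\log^2N+40\operatorname{in}_W(T)}{p}\qquad\text{for all }T\subseteq W\setminus\{b(W)\}.$$
*Here $\operatorname{in}_W(T)$ counts the arcs from $W\setminus T$ to $T$.*

**Theorem 2.** *We have $K_{\rm off}=O\big(n\min\{n,\varepsilon^{-1}\log^2n\}+n\Gamma/\varepsilon\big)$.*

Theorems 1 and 2 match when $J\le1/\varepsilon$ or $\Gamma\ge\log^2n$. They are always within a factor $O(\log^2n)$ of each other.

### 4.3. An Optimal Questionnaire in High Dimension

We now remove the logarithms from the dimension-free bound. With $\varepsilon^{-3}$ comparisons, Lemma 3(b) leaves a fraction of about $\varepsilon\log^2(1/\varepsilon)$ of the lottery uncontrolled. This matters only if that fraction is much better than the selected entry. Linear utilities can separate few sets by such a margin, so small random *teams* can detect all of them. When this happens, we recommend a team member instead.

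> **Algorithm 1 (Teams and Panels).** Let $\lambda$ be the lottery of Lemma 1(b) with $k=\lceil\varepsilon^{-2}\rceil$. Set $t=2\lceil\varepsilon^{-1/8}\rceil$, $m=\lceil4/\varepsilon\rceil$, $D=\lceil\varepsilon^{-2}/t\rceil$ and $N=tD$.
>
> 1. For $j=1,\dots,t$, draw a panel $P_j$ of $D$ entries and a team $H_j$ of $m$ members, all independently from $\lambda$.
> 2. Compare the $N$ panel entries along the graph of Lemma 3(b) with $p=1/(\varepsilon N)$.
> 3. For each $j$, compare every member of $H_j$ with every entry of $P_j$.
> 4. Compare every two of the $tm$ team members $2t^2-1$ times.

**Theorem 3.** *Let $\Gamma=1$ and let $\varepsilon$ be sufficiently small. Algorithm 1 asks $O(\varepsilon^{-3})$ queries. With probability at least $1/3$ over Step 1, its questionnaire secures a guarantee of $V^\star-O(\varepsilon)$ against all answers. Consequently, for all $J$, $\Gamma$ and $\varepsilon$,*
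$$K_{\rm off}=O\big((1+\Gamma)\varepsilon^{-3}\big),$$
*and this order is exact when $J\ge\varepsilon^{-2}$.*

## 5. Online Elicitation

### 5.1. An Optimal Policy

Online, we can spend repetitions where an error would do the most harm. In the following tournament, the number of wins needed to eliminate an opponent is proportional to the lottery weight that the opponent represents.

> **Algorithm 2 (Weighted Knockout).** The input is a lottery with $N$ entries and a number $F\ge0$.
>
> 1. Place the entries at the leaves of a binary tree of depth $\lceil\log_2N\rceil$. Each entry is the champion of its leaf.
> 2. Work upward. At a node whose subtrees have weights $\alpha,\beta$ and champions $x,y$, compare $x$ with $y$ until $x$ has $\lfloor F\beta\rfloor+1$ wins or $y$ has $\lfloor F\alpha\rfloor+1$ wins. That entry becomes the champion of the node.
> 3. Recommend the champion $a$ of the root.

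**Lemma 4.** *Algorithm 2 asks at most $N-1+F\lceil\log_2N\rceil$ queries. Every compatible $u$ satisfies $v(a)\ge\mathbb E_\lambda v-\Gamma/F$, where $0/0=0$.*

The factor $\log N$ is not an artifact of the tree. A user who always favors the item with fewer wins so far forces it on every policy.

**Theorem 4.** *We have $K_{\rm on}=\Theta\big(n+\frac{\Gamma}{\varepsilon}\log n\big)$.*

Vayanos et al. exclude repeated queries when they speed up their offline formulation. For $\Gamma>0$, repetition is indispensable. Example 1 offers at most $\binom{J+1}2$ distinct queries, while the number it requires grows with $\Gamma/\varepsilon$.

### 5.2. Consistent Users and the Look-Ahead Rule

When $\Gamma=0$, several quantities can be computed exactly.

**Proposition 1.** *We have $K_{\rm on}(J,0,0)=J$ and $K_{\rm off}(J,0,0)=\binom{J+1}{2}$. For $\Gamma=0$, the supremum of $V^\star-V^K_{\rm on}$ over all dimensions and instances is $1/\sqrt{K+1}$.*

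The online method of Vayanos et al. chooses each query as if it were the last. This can forfeit almost the whole value of information.

**Proposition 2.** *Let $\Gamma=0$. For every $K\ge1$ and $\gamma\in(0,1/3)$, there is an instance with $V^0_{\rm on}=0$ and $V^2_{\rm on}=V^\star>0$ on which $K$ steps of the look-ahead rule give a guarantee below $3\gamma V^\star$, however ties are broken.*

## 6. Conclusion

We determined the online query complexity of robust max-min elicitation up to constants in all three parameters. We did the same offline, except when $1/\varepsilon<J<\varepsilon^{-2}$ and $\Gamma<\log^2J$, where a factor $O(\log^2J)$ remains open. Theorem 1 shows that some logarithmic factor is unavoidable in part of that range.

Our lower bounds assume that queries compare items that can be recommended, and synthetic items may reduce the counts. The offline constants are large and have not been optimized.

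---

# E-Companion

We use the Chernoff bounds in the following form. For a binomial variable $X$ and $0<\beta\le1$,
$$\Pr(X\le(1-\beta)\mathbb EX)\le e^{-\beta^2\mathbb EX/2},\qquad \Pr(X\ge(1+\beta)M)\le e^{-\beta^2M/3}\quad\text{for }M\ge\mathbb EX.$$

## EC.1. Proofs of Statements in Section 3

**Proof of Lemma 1.** By the minimax theorem, some $\bar x\in\operatorname{conv}\mathcal R$ has $u^\top\bar x\ge V^\star$ for all $u\in\mathcal U^0$. Carathéodory's theorem gives (a). The mean of $k$ independent draws from that lottery has expected squared distance at most $1/k$ from $\bar x$, which gives (b).

By (a) and (b), some lottery with $k\le\min\{J+1,\lceil4\varepsilon^{-2}\rceil\}\le5n$ entries has deficit at most $\varepsilon/2$. Split each entry of weight $\lambda_i$ into $\lceil k\lambda_i\rceil$ equal parts. This gives $N\le2k$ entries of weight at most $1/k\le2/N$. ∎

## EC.2. Proofs of Statements in Section 4

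In Example 1, for a set $T$ of items and $h\in\mathbb R$, consider the utilities
$$v(x_i)=h\big(\mathbf 1_T(i)-|T|/N\big). \tag{2}$$
They are realized by the projection of $\sqrt2h(0,\mathbf 1_T)$ onto the span of the items, which has norm at most $|h|\sqrt{2|T|}$. If $T$ is a union of $g$ clusters, the first block of coordinates realizes them with norm at most $|h|\sqrt{2g}$. Their total violation is $h\operatorname{in}(T)$ if $h>0$, and $|h|\operatorname{out}(T)$ if $h<0$.

**Proof of Lemma 2.** Take $h=-3\varepsilon$ in (2). The realizing vector has norm at most $3\varepsilon\sqrt N<1/2$, so it lies in $\mathcal U^0$. It gives $v(a)\le-3\varepsilon/2$ and hence cannot be compatible. Thus $3\varepsilon\operatorname{out}(T)>\Gamma$.

The set of items reachable from $a$ has no outgoing arc, so it has more than $N/2$ elements. It also has at most $K+1$ elements. ∎

**Proof of Theorem 1.** In each instance below, fix $K$ offline queries that secure a guarantee of at least $-\varepsilon$, and view them as a multigraph.

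*The term involving $\Gamma$.* Take $N=N_0$, $m=1$ and $q=\lfloor N/2\rfloor$. Let $H$ consist of the $q-1$ items of largest degree. Every other item has degree at most $2K/q$. Let the items of $H$ lose all comparisons with items outside $H$. For the recommended item $a$, we then have $\operatorname{out}(H\cup\{a\})\le2K/q$. Lemma 2 gives $K>q\Gamma/(6\varepsilon)$.

*The first term.* Put
$$\Lambda=\log_2\frac1{N_0\varepsilon^2}\ge7,\qquad m=\min\Big\{N_0,\Big\lfloor\frac{\sqrt\Lambda}{8\varepsilon}\Big\rfloor\Big\},\qquad N=m\Big\lfloor \frac{N_0}m\Big\rfloor\ge \frac{N_0}2 .$$
It suffices to prove $K=\Omega(Nm)$. For $m<8$ this follows from Lemma 2. So let $m\ge8$, and suppose that $K\le Nm/32$.

Set $g=\lceil16\varepsilon^2m^2\rceil$. From $m\le N_0$ we get $g\le m/8+1\le m/4$. From $m\le\sqrt\Lambda/(8\varepsilon)$ we get $g+4\le\Lambda/4+5<\Lambda$.

At least half of the items have degree at most $m/8$. Such an item and its neighbors meet at most $m/4$ clusters. Draw $g$ clusters at random without replacement. Given that the earlier draws avoided those clusters, each draw avoids them with probability at least $1/2$. By averaging, there are a union $A$ of $g$ clusters and a disjoint set $B$ with $|B|\ge N2^{-g-1}$ such that no query joins $A$ to $B$.

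Let the items of $A\cup B$ beat all other items. Then $\operatorname{in}(A)=\operatorname{in}(B)=0$, so both of the following choices in (2) are compatible.

- For $T=A$ and $h=(8g)^{-1/2}$, items outside $A$ have utility $-\sqrt{g/8}/m\le-\sqrt2\,\varepsilon$.
- For $T=B$ and $h=(8|B|)^{-1/2}$, items outside $B$ have utility $-\sqrt{|B|/8}/N\le-(2^{g+4}N)^{-1/2}<-\varepsilon$.

Every item lies outside $A$ or outside $B$, so every guarantee is below $-\varepsilon$. This is a contradiction. ∎

**Proof of Lemma 3.** *(a)* Let $d$ be the in-degree of $b$. Counting arcs between $b$ and $T$ gives $d\ge|T|-\operatorname{in}(T)$. Summing in-degrees over $T$ gives $|T|d\le\binom{|T|}2+\operatorname{in}(T)$. Together these yield $|T|(|T|+1)/2\le(|T|+1)\operatorname{in}(T)$.

*(b)* Let $\ell=\lceil\log_2N\rceil$, and let $s$ be the power of two in $[2000\ell/p,4000\ell/p)$. It suffices to find $b\in W$ such that $\operatorname{in}_W(T)\ge p|T|/40$ whenever $T\subseteq W\setminus\{b\}$ and $|T|\ge20s\ell$. If $N<20s\ell$, the empty graph will do.

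Otherwise, choose a graph whose edge counts satisfy
$$e(A,B)\ge0.9\,p|A||B|,\qquad e(A)\le0.55\,p|A|^2 \tag{3}$$
for all sets of size at least $s$, with $A$ and $B$ disjoint in the first inequality. In the random graph $G(N,p)$, these inequalities fail for given sets with probability at most $e^{-p|A||B|/200}\le N^{-5(|A|+|B|)}$ and $e^{-p|A|^2/600}\le N^{-3|A|}$, respectively. A union bound shows that the graph exists. By (3), it has at most $pN^2$ edges.

From now on, count arcs only within $W$. Suppose that every $b\in W$ has a set $T_b\subseteq W\setminus\{b\}$ with $|T_b|\ge20s\ell$ and $\operatorname{in}(T_b)<p|T_b|/40$. Let $X$ consist of the $s\ell$ vertices of smallest in-degree. Sorting the sizes $|T_b|$ into $\ell$ dyadic ranges, we find $Y\subseteq X$ with $|Y|=s$ and a number $L\ge20s\ell$ such that $L\le|T_b|\le2L$ for all $b\in Y$.

For nonempty $Z\subseteq Y$, let $T_Z=\bigcap_{b\in Z}T_b$. An arc entering $T_Z$ enters some $T_b$, so
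$$\operatorname{in}(T_Z)\le pL|Z|/20. \tag{4}$$

We first show that $T_Y$ is large. Split $Z$ into halves $Z_1,Z_2$, and put $A=T_{Z_1}\setminus T_{Z_2}$ and $B=T_{Z_2}\setminus T_{Z_1}$. Every arc between $A$ and $B$ enters $T_{Z_1}$ or $T_{Z_2}$, so $e(A,B)\le pL|Z|/20$. By (3), $\min\{|A|,|B|\}\le s+\sqrt{L|Z|/18}$. Therefore
$$|T_Z|\ge\min\{|T_{Z_1}|,|T_{Z_2}|\}-s-\sqrt{L|Z|/18}.$$
Applying this through $\log_2s\le\ell$ halvings and summing the geometric series gives
$$z:=|T_Y|\ge L-s\ell-\sqrt{Ls}\ge L/2\ge10s\ell .$$

Now (4) gives $\operatorname{in}(T_Y)\le0.1\,psz$. The sets $Y$ and $T_Y$ are disjoint, so by (3) at least $0.8\,psz$ arcs go from $T_Y$ to $Y$. Some vertex of $Y$ thus has in-degree at least $0.8\,pz$. By the choice of $X$, so does every vertex of $W\setminus X$.

Since $|T_Y\setminus X|\ge0.9z$, the in-degrees on $T_Y$ sum to at least $0.72\,pz^2$. But this sum equals $e(T_Y)+\operatorname{in}(T_Y)\le0.56\,pz^2$, a contradiction. ∎

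**Proof of Theorem 2.** Take the lottery of Lemma 1(c). We may assume $N\ge2$. Let $T_\tau$ be the set of entries with utility above $\tau$. For any entry $b$,
$$\mathbb E_\lambda v-v(b)\le\frac2N\int_{v(b)}^1|T_\tau|\,d\tau. \tag{5}$$
We must make the right side at most $\varepsilon/2$.

First, ask every pair $2r-1$ times, where $r=1+\lfloor8\Gamma/(N\varepsilon)\rfloor$, and apply Lemma 3(a) to the majority tournament. By (1), the right side of (5) is at most $4\Gamma/(rN)\le\varepsilon/2$. This uses $O(N^2+N\Gamma/\varepsilon)$ queries.

Second, let $p=(8C_0\log^2N+160\Gamma)/(N\varepsilon)$. If $p\le1$, use the graph of Lemma 3(b), with $W$ the set of all entries. The right side of (5) is then at most $2(2C_0\log^2N+40\Gamma)/(Np)=\varepsilon/2$. This uses $O(N(\log^2N+\Gamma)/\varepsilon)$ queries. If $p>1$, the first design already meets this bound. ∎

The proof of Theorem 3 needs three properties of the sample. Put
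$$\theta=\varepsilon^{1/20},\qquad\eta=t^{-2},\qquad\delta=\varepsilon/\theta .$$
For small $\varepsilon$, these satisfy
$$\varepsilon\le\eta\le\theta/2,\qquad C_0\varepsilon\log^2N\le\delta\le t\varepsilon,\qquad 1/\theta\le 1/\eta\le\delta D .$$
Let $\mu_j$ be the uniform distribution on $P_j$. For $S\subseteq\{1,\dots,t\}$, let $\mu_S$ be the average of the $\mu_j$ with $j\in S$. Let $\mu$ be the average of all of them.

**Lemma EC.1.** *For small $\varepsilon$, with probability at least $1/3$, the following hold for all $u\in\mathbb B$ and $\tau\in\mathbb R$.*

*(S1) If $\lambda(v>\tau+\theta)\ge\varepsilon$, then more than $t/2$ teams have a member with utility above $\tau$.*

*(S2) For every nonempty $S$,*
$$\mu_S(v>\tau+\eta)\le2\lambda(v>\tau)+\varepsilon\quad\text{and}\quad\lambda(v>\tau+\eta)\le2\mu_S(v>\tau)+\varepsilon .$$

*(S3) If $|S|\ge t/2$, then $|\mathbb E_{\mu_S}v-\mathbb E_\lambda v|\le4\varepsilon\sqrt{1+t^2\operatorname{Var}_\lambda v}$.*

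*Proof.* We first discretize by the perceptron argument, as in Zhang (2002). Fix $\rho>0$ and start from $w=0$. While some entry $x$ of $\lambda$ and some sign $\sigma$ satisfy $\sigma(u-w)^\top x>\rho/2$, add $\sigma\rho x/2$ to $w$. Each step lowers $\|u-w\|^2$ by more than $\rho^2/4$, so there are at most $4/\rho^2$ steps. At the end, the set of entries $E=\{x:w^\top x>\tau+\rho/2\}$ satisfies
$$\{v>\tau+\rho\}\subseteq E\subseteq\{v>\tau\}.$$
As $u$ and $\tau$ vary, these sets form a family $\mathcal E_\rho$ of size at most $(2k+1)^{1+4/\rho^2}$.

For (S1), fix $E\in\mathcal E_\theta$ with $\lambda(E)\ge\varepsilon$. Each team misses $E$ with probability at most $e^{-4}$. So at least $t/2$ teams miss it with probability at most $2^te^{-2t}\le e^{-t}$. Since $\log|\mathcal E_\theta|=O(\varepsilon^{-1/10}\log(1/\varepsilon))=o(t)$, (S1) fails with probability $o(1)$.

For (S2), fix $E\in\mathcal E_\eta$ and $j$. By the Chernoff bounds, each of the inequalities $\mu_j(E)\le2\lambda(E)+\varepsilon$ and $\lambda(E)\le2\mu_j(E)+\varepsilon$ fails with probability at most $e^{-\varepsilon D/8}$. Here $\varepsilon D=\Theta(\varepsilon^{-7/8})$, while $\log(t|\mathcal E_\eta|)=O(\varepsilon^{-1/2}\log(1/\varepsilon))$. So all these inequalities hold with probability $1-o(1)$. Averaging over $j\in S$ gives (S2).

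For (S3), let $\Sigma$ be the covariance matrix of $\lambda$, and let $M=I+t^2\Sigma$. The vectors $z_j=M^{-1/2}(\mathbb E_{\mu_j}x-\mathbb E_\lambda x)$ are independent and centered. Their covariance is $\Sigma'/D$, where $\Sigma'=M^{-1/2}\Sigma M^{-1/2}$ has trace at most $1$ and eigenvalues at most $t^{-2}$. Hence $\mathbb E\|z_j\|^2\le1/D$, and for $i\ne j$,
$$\mathbb E(z_i^\top z_j)^2=\operatorname{tr}(\Sigma'^2)/D^2\le(tD)^{-2}.$$
It follows that $\mathbb E\sum_{i,j}|z_i^\top z_j|\le2t/D$. With probability at least $1/2$, the sum is at most $4t/D$. In that event, every $S$ with $|S|\ge t/2$ satisfies
$$\Big\|\frac1{|S|}\sum_{j\in S}z_j\Big\|^2\le\frac{16}{tD}\le16\varepsilon^2 .$$
Since $u^\top Mu\le1+t^2\operatorname{Var}_\lambda v$, the Cauchy–Schwarz inequality gives (S3). ∎

**Proof of Theorem 3.** Steps 2–4 ask at most $N/\varepsilon+mN+t^4m^2=O(\varepsilon^{-3})$ queries. Fix a sample satisfying Lemma EC.1, and fix any answers.

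*Part 1: A sufficient condition.* It suffices to find an item $a$ and a set $S$ with $|S|\ge t/2$ such that
$$\mathbb E_{\mu_S}(v-v(a))_+=O(\varepsilon)\quad\text{for every compatible }u. \tag{6}$$
Since $\mathbb E_\lambda v\ge V^\star-\varepsilon$, we need only consider $u$ with $v(a)<\mathbb E_\lambda v$. Integrating (S2) gives
$$\mathbb E_\lambda(v-v(a))_+\le\eta+2\,\mathbb E_{\mu_S}(v-v(a))_++2\varepsilon=O(\eta).$$
Utilities lie in $[-1,1]$, so
$$\operatorname{Var}_\lambda v\le2\,\mathbb E_\lambda|v-v(a)|\le4\,\mathbb E_\lambda(v-v(a))_+=O(t^{-2}).$$
By (S3) and (6), $\mathbb E_\lambda v\le\mathbb E_{\mu_S}v+O(\varepsilon)\le v(a)+O(\varepsilon)$, as required.

*Part 2: What the answers certify.* Let $u$ be compatible. By Lemma 3(b), every nonempty set $W$ of panel entries satisfies
$$\frac{|\{x\in W:v(x)>\tau\}|}N\le\delta+40\varepsilon\,c(\tau)\qquad\text{for all }\tau\ge v(b(W)). \tag{7}$$

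In Step 4, the majority winner of a pair has at least $t^2$ wins. Its utility is therefore at least the loser's minus $\eta$. Rank all team members by their number of majority wins. If $h$ is ranked above $h'$, a majority path of length at most two leads from $h$ to $h'$, since otherwise $h'$ would have more wins (Landau 1953). Hence $v(h)\ge v(h')-2\eta$.

Let $h_j$ be the highest-ranked member of $H_j$. Relabel the teams and their panels so that $h_1,\dots,h_t$ are in decreasing rank, and put $S_0=\{1,\dots,t/2\}$. For $j\in S_0$, no member of the last $t/2$ teams has utility above $v(h_j)+\theta$. By (S1),
$$\lambda\big(v>v(h_j)+2\theta\big)<\varepsilon\qquad\text{for all }j\in S_0. \tag{8}$$

Let $b=b(W)$, where $W$ is the set of all panel entries. There are two cases, and which one holds depends only on the answers.

*Part 3: The first case.* Suppose that every compatible $u$ satisfies $\lambda(v>v(b)+5\theta)<\varepsilon$. Then (S2) gives $\mu(v>v(b)+6\theta)\le3\varepsilon$. Using (7) and (1) below that level, we obtain
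$$\mathbb E_\mu(v-v(b))_+\le6\theta\delta+40\varepsilon+6\varepsilon=52\varepsilon .$$
So (6) holds with $a=b$ and $S=\{1,\dots,t\}$.

*Part 4: Choosing the item in the second case.* Suppose that some compatible $u'$, with utilities $v'$, satisfies $\lambda(v'>v'(b)+5\theta)\ge\varepsilon$. By (8), $v'(h_j)>v'(b)+3\theta$ for all $j\in S_0$.

Averaging (7) over $\tau\in[v'(b),v'(b)+\theta]$ gives $\mu(v'>v'(b)+\theta)\le41\delta$. Applying both halves of (S2) gives $\mu_j(v'>v'(b)+2\theta)=O(\delta)$ for each $j$. For $j\in S_0$, any other entry of $P_j$ that beat $h_j$ has violation above $\theta$ under $u'$. There are at most $1/\theta\le\delta D$ such entries. Therefore
$$\text{for each }j\in S_0,\ h_j\text{ beat all but }O(\delta D)\text{ entries of }P_j. \tag{9}$$
This is a statement about the answers alone, and $u'$ plays no further role.

Let $W_1$ be the union over $j\in S_0$ of the entries of $P_j$ that $h_j$ beat. By (9), $|W_1|\ge N/4\ge tm/2$ for small $\varepsilon$. For $i=1,\dots,tm/2$, put $b_i=b(W_i)$ and $W_{i+1}=W_i\setminus\{b_i\}$. Some panel $P_j$ with $j\in S_0$ contains at least $m$ of the $b_i$. We recommend $a=h_j$.

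*Part 5: Verifying the second case.* Let $u$ be any compatible vector. We bound $\mu_{S_0}(v>\tau)$ in three ranges.

First, $a$ beat $m$ of the $b_i$, so one of them has $v(b_i)\le v(a)+1/m\le v(a)+\varepsilon$. The set $W_i$ omits only $O(\delta N+tm)=O(t\varepsilon N)$ entries of the panels indexed by $S_0$. By (7),
$$\mu_{S_0}(v>\tau)=O\big(t\varepsilon+\varepsilon c(\tau)\big)\qquad\text{for }\tau\ge v(a)+\varepsilon .$$

Second, at most $1/\eta\le\delta D$ of the entries that $a$ beat have utility above $v(a)+\eta$. With (9), this gives $\mu_j(v>v(a)+\eta)=O(\delta)$. By both halves of (S2),
$$\mu_{S_0}(v>\tau)=O(\delta)\qquad\text{for }\tau\ge v(a)+3\eta .$$

Third, (8) and (S2) give
$$\mu_{S_0}(v>\tau)\le3\varepsilon\qquad\text{for }\tau\ge v(a)+3\theta .$$

Integrating over $\tau\in[v(a),1]$ and using (1),
$$\mathbb E_{\mu_{S_0}}(v-v(a))_+\le\varepsilon+O(t\varepsilon\eta+\varepsilon)+O(\delta\theta)+6\varepsilon=O(\varepsilon).$$
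So (6) holds with $S=S_0$.

*Part 6: General parameters.* Run the construction with $\varepsilon$ divided by a large constant. Ask every query $2r-1$ times, where $r=\max\{1,\lceil\Gamma\rceil\}$, to reduce the budget to at most $1$. This gives $K_{\rm off}=O((1+\Gamma)\varepsilon^{-3})$. For $J\ge\varepsilon^{-2}$, Theorem 1 gives the matching lower bound. ∎

## EC.3. Proofs of Statements in Section 5

**Proof of Lemma 4.** A match takes at most $F(\alpha+\beta)+1$ queries. There are $N-1$ matches, and the weights at each depth sum to at most $1$. This gives the count.

Consider the sum of the current champions' utilities, each multiplied by the weight of its subtree. It starts at $\mathbb E_\lambda v$ and ends at $v(a)$. When $x$ eliminates $y$, it falls by $\beta(v(y)-v(x))$. The violations in that match total at least $(\lfloor F\beta\rfloor+1)(v(y)-v(x))_+$. So the total fall is at most $\Gamma/F$ if $F>0$, and the sum never falls if $\Gamma=0$. ∎

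**Proof of Theorem 4.** For the upper bound, apply Lemma 4 to the lottery of Lemma 1(c) with $F=2\Gamma/\varepsilon$.

For the lower bound, take Example 1 with $N=N_0$ and $m=1$, and put $F=\Gamma/(3\varepsilon)$. Answer each query in favor of the item with fewer wins so far, breaking ties arbitrarily. Suppose that item $a$ has guarantee at least $-\varepsilon$ after $K$ queries.

Let $T_r$ be the set of items that finish with at least $r$ wins. Then $K=\sum_{r\ge1}|T_r|$. If an item of $T_r$ beat an item outside $T_r$, it had at most $r-1$ wins at that time. Only its first $r$ wins can be of this kind, so
$$\operatorname{out}(T_r)\le r|T_r| .$$

Lemma 2, applied to $\{a\}$, shows that $a$ has more than $F$ wins. So $a\in T_r$ for $1\le r\le F$. Applied to $T_r$, the lemma then gives $|T_r|\ge\min\{N/2,F/r\}$. Hence
$$K\ge\int_0^F\min\Big\{\frac N2,\frac Fr\Big\}\,dr-\frac N2=F\Big(1+\log\frac N2\Big)-\frac N2\ge F\log N-\frac N2 .$$
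Lemma 2 also gives $K\ge\lfloor N/2\rfloor\ge N/3$. Together these yield $K=\Omega(N+F\log N)$, and $N\ge\max\{2,n/256\}$ completes the proof. ∎

**Proof of Proposition 1.** Both online upper bounds follow from Lemma 4 with $F=0$, applied to Lemma 1(a) and to Lemma 1(b) with $k=K+1$. Offline, compare all pairs of entries in the lottery of Lemma 1(a), and choose $b$ by Lemma 3(a). No arc enters the set $\{v>v(b)\}$, so that set is empty.

For the first two lower bounds, use Example 1 with $N=J+1$ and $m=1$. After fewer than $J$ queries, the set $T$ reachable from any item $a$ is a proper subset. Then (2) with small $h<0$ is compatible and gives $v(a)<0$.

Offline, suppose that some pair of items is not compared, and let both win all their comparisons. Any recommendation $a$ differs from one of them, say $x$. Then (2) with $T=\{x\}$ and small $h>0$ is compatible and gives $v(a)<0$.

For the last lower bound, take $N>K+1$ items $e_i-\mathbf 1/N$ in $\mathbb R^N$ and a polytope $\mathcal U^0$ between $\rho\mathbb B$ and $\mathbb B$, where $\rho<1$. The set $T$ reachable from $a$ has at most $K+1$ elements. The vector of norm $\rho$ in the direction $\frac{|T|}N\mathbf 1-\mathbf 1_T$ is compatible and gives $v(a)=-\rho\sqrt{1/|T|-1/N}$. Let $\rho\to1$ and $N\to\infty$. ∎

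**Proof of Proposition 2.** The claim is invariant under scaling, so we may ignore the normalization. Let $u=(p,w)$ range over the product of the probability simplices in $\mathbb R^3$ and $\mathbb R^{2K+2}$. There are three *main* items with utilities $p_1,p_2,p_3$. There are also $2K+2$ *decoys*, with the linear utilities $\gamma\sum_{j\ne i}w_j=\gamma(1-w_i)$. Then $V^0_{\rm on}=0$ and $V^\star=1/3$. A two-query knockout among the main items attains $1/3$.

Suppose that only decoys have been compared so far. The main items then have guarantee $0$. If $r$ decoys are reachable from decoy $i$, counting $i$ itself, then $w_i\le1/r$. The uniform distribution on those decoys attains this bound. So decoy $i$ has guarantee $\gamma(1-1/r)$.

Comparing a best decoy with another, unused decoy raises the largest $r$, whatever the answer. By contrast, a query involving a main item can be answered without any gain, by letting a main item lose. Each main item still has utility $0$ for some compatible vector, and the decoys' guarantees are unchanged.

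By induction, the look-ahead rule compares only decoys for all $K$ steps. Its guarantee stays below $\gamma=3\gamma V^\star$. ∎
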